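# Quasi-Equiangular Frames with a Fixed Angle: How Many Vectors Does the Tolerance Buy?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Quasi-Equiangular Frame (QEF) allows every norm and correlation of an equiangular system to err by at most $\varepsilon$. We ask how many more vectors then fit in $\mathbb R^n$, when the common correlation $\alpha$ is fixed and $n\to\infty$. The critical scale is $\varepsilon=(1-\alpha)t/\sqrt n$. The asymptotic count of Jiang, Tidor, Yao, Zhang and Zhao for equiangular lines survives if and only if $t\to0$. For fixed $t$, the count is $O(n)$ if and only if $t<1$. For $\alpha=1/(2k-1)$ and $t$ below a constant depending on $k$, the maximal redundancy tends to $k/((k-1)(1-\beta t^2))$, where $\beta=1$ for even $k$ and $\beta=1-1/k^2$ for odd $k$. For $\alpha=1/3$ this holds for all $t<1$. In general the restriction on $t$ is necessary: four-cycles give the exact answer for $\alpha=1/5$ and $1/2<t<1$, and Ramanujan graphs beat the formula for small fixed $t$ and large $k$. For all other rational $\alpha\le1/6$, the gain in redundancy has order $1/\log(1/t)$ as $t\to0$.

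## I. Introduction

Equiangular systems are valued in signal processing for their uniform correlations, but they are rigid and scarce. Shi, Zhang and Wang [1] therefore proposed QEFs as a more flexible substitute for Equiangular Tight Frames (ETFs). They wrote the Gram matrix of a QEF as that of an equiangular system plus an entrywise bounded error, and studied the effect of this error on the cliques of the underlying graph. A similar relaxation was introduced in [2]. Neither paper asks how many additional vectors the flexibility allows.

In this paper we study that question. In [1] the common correlation is the Welch bound [3], which is itself determined by the number of vectors. To isolate the effect of the tolerance, we hold the correlation fixed and let the number of vectors vary. With zero tolerance this is the problem of Lemmens and Seidel [4], which was solved in high dimension in [5]. For every angle we find the tolerance at which that solution breaks down. For the classical angles, where $1/\alpha$ is an odd integer, we find the formula that replaces it in an initial range of tolerances.

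Section II contains the definition and the results. Sections III and IV give the proofs, and Section V gives numerical examples.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the operator norm, the Frobenius norm and the largest modulus of an entry. The all-ones matrix is $J$, and $\Pi$ is the orthogonal projection onto the vectors with zero sum. The spectral radius of a graph $H$ is $\lambda_1(H)$. Constants may depend on $\alpha$ unless they are called absolute.

## II. QEFs with a Fixed Angle and Their Maximal Size

### A. Definition

**Definition 1.** Let $0<\alpha<1$ and $\varepsilon\ge0$. Vectors $\phi_1,\dots,\phi_N\in\mathbb R^n$ form an *$(\alpha,\varepsilon)$-QEF* if the correlations $\mu_{ij}=\langle\phi_i,\phi_j\rangle$ satisfy
$$|\mu_{ii}-1|\le\varepsilon,\qquad \big||\mu_{ij}|-\alpha\big|\le\varepsilon\quad(i\ne j).$$

The vectors are regarded as a frame for their span. Taking $\alpha$ to be the Welch bound gives the conditions of [1].

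Let $N_\alpha(n,t)$ be the largest size of an $(\alpha,\varepsilon)$-QEF in $\mathbb R^n$ with
$$\varepsilon=(1-\alpha)\,t/\sqrt n .$$
Let $\underline R_\alpha(t)$ and $\overline R_\alpha(t)$ be the lower and upper limits of the redundancy $N_\alpha(n,t)/n$ as $n\to\infty$. When they agree we write $R_\alpha(t)$.

### B. The maximal size

Put $\lambda=(1-\alpha)/(2\alpha)$. Let $k$ be the least order of a graph with spectral radius $\lambda$, with $k=\infty$ if there is no such graph. Building on [6], [7], [8], Jiang, Tidor, Yao, Zhang and Zhao [5] proved
$$R_\alpha(0)=\frac{k}{k-1},\tag{1}$$
which is read as $1$ when $k=\infty$.

Later work, such as [9], [10], refines error terms and the range of dimensions, still with $\varepsilon=0$. Stability of certain optimal codes in fixed dimension is studied in [11], and approximate eigenvalue multiplicity of graphs in [12], [13]. We know of no earlier determination of the effect of a tolerance on (1).

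**Theorem 1.** *Fix $\alpha\in(0,1)$, and put $D=\min\{\lfloor\lambda^2\rfloor,\max(2,1+\lambda^2/4)\}$.*

*(a) For $t\ge1$, $R_\alpha(t)=\infty$. For $0\le t<1$,*
$$\frac1{1-t^2}\le\underline R_\alpha(t)\le\overline R_\alpha(t)\le\frac{1+D/\lambda^2}{1-t^2}.$$

*(b) For a sequence $t_n\ge0$, we have $N_\alpha(n,t_n)/n\to R_\alpha(0)$ if and only if $t_n\to0$.*

*(c) If $k<\infty$ and $0\le t\le1/2$, then*
$$\frac{k}{k-1-t^2}\le\underline R_\alpha(t)\le\overline R_\alpha(t)\le\frac k{k-1}+Ct^2 .$$

*(d) If $\alpha\le1/6$ is rational and $1/\alpha$ is not an odd integer, then for all sufficiently small $t>0$,*
$$1+\frac{c}{\log(1/t)}\le\underline R_\alpha(t)\le\overline R_\alpha(t)\le1+\frac{C}{\log(1/t)} .$$

*Here $c,C>0$ depend only on $\alpha$.*

Our main result gives the exact limit at the classical angles.

**Theorem 2.** *Let $\alpha=1/(2k-1)$ for an integer $k\ge2$. Put $\beta=1$ if $k$ is even, and $\beta=1-1/k^2$ if $k$ is odd. There is $t_0(k)>0$ such that*
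$$R_\alpha(t)=\frac{k}{k-1}\cdot\frac1{1-\beta t^2}\qquad(0\le t\le t_0(k)).\tag{2}$$
*The right side is a lower bound on $\underline R_\alpha(t)$ for all $t<1$. Moreover,*
$$R_{1/3}(t)=\frac2{1-t^2}\quad(0\le t<1),\qquad R_{1/5}(t)=\frac{3/2}{1-t^2}\quad(1/2<t<1).\tag{3}$$

**Theorem 3.** *There are absolute constants $c,t_1>0$ such that, for every $t\in(0,t_1]$ and all $\alpha$ sufficiently small in terms of $t$,*
$$\underline R_\alpha(t)\ge1+c\left(\frac{t^2}{\log(1/t)}\right)^{3/7}.$$

*Remark 1.* Formula (2) is attained by disjoint cliques of size $k$, where a clique is a set with all correlations near $-\alpha$, as in [1]. Parity enters because the errors between two cliques are used best when they equal $\pm\varepsilon$ with zero row sums. This is impossible for odd $k$.

*Remark 2.* The restriction on $t$ in (2) is necessary. By (3), the formula fails for $k=3$ and $t>1/2$. Also, its right side tends to $1/(1-t^2)$ as $k\to\infty$. So by Theorem 3 it fails for each sufficiently small fixed $t>0$ once $k$ is large.

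*Remark 3.* The upper bounds adapt the switching argument of [7], [5], the net argument of [5] and the trace argument of [7], [8]. The main new tool is Lemma 3, which supplies the matching constructions.

## III. The Proof of Theorems 1 and 2

### A. The graph of a QEF

Assume $\varepsilon<\alpha$. Join $i$ and $j$ when $\mu_{ij}<0$, and let $A$ be the adjacency matrix. The Gram matrix is
$$G=(1-\alpha)(M+E)+\alpha J,\qquad M=I-A/\lambda,\qquad\|E\|_{\max}\le t/\sqrt n .\tag{4}$$
In particular, $\operatorname{rank}(M+E)\le n+1$. We write $M_H$ for the matrix $I-A/\lambda$ of a graph $H$.

For constructions, call a pair $(R,t)$ *attainable* if there are graphs, whose orders $N\to\infty$ have consecutive ratios tending to $1$, and symmetric matrices $E$ such that
$$M+E\succeq0,\qquad\operatorname{rank}(M+E)\le(1+o(1))\frac NR,\qquad\|E\|_{\max}^2\le(1+o(1))\frac{t^2R}{N}.$$
In that case $\underline R_\alpha(t')\ge R$ for every $t'>t$. To see this, take $N\sim(1-\eta)Rn$ with $\eta>0$ small, and define $G$ by (4).

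**Lemma 1.** *Fix $s\ge\lambda^2+2$. Suppose that $N$ is large and $\varepsilon$ is small in terms of $\alpha$ and $s$. After negating some of the vectors, every subgraph with at most $s$ vertices has spectral radius at most $\lambda$. In particular, all degrees are at most $\lambda^2$.*

*Proof.* The matrix $T=\lambda I-A+J/2$ is entrywise within $\varepsilon/(2\alpha)$ of $G/(2\alpha)$. There are finitely many graphs of each order. So for small $\varepsilon$, all principal submatrices of $T$ up to any prescribed order are positive semidefinite, whichever vectors are negated.

Cliques therefore have at most $1+1/\alpha$ vertices. By Ramsey's theorem there is an independent set $U$ of any prescribed constant size.

Suppose that $v\notin U$ has at least $a$ neighbors and at least $a$ non-neighbors in $U$. Test $T$ on the vector equal to $1$ at $v$, to $1/(2\lambda)$ on $a$ neighbors, and to $-1/(2\lambda)$ on $a$ non-neighbors. This gives $a\le a_0:=2\lambda^2+\lambda$. Hence, after negating suitable vectors outside $U$, every vertex has at most $a_0$ neighbors in $U$.

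Let $B$ be an induced subgraph with at most $s$ vertices. At least $L=|U|-s(a_0+1)$ vertices of $U$ lie outside $B$ and have no neighbor in $B$. Extend a unit Perron vector of $B$ by a constant on these vertices so that its sum is zero. Testing $T$ gives $\lambda_1(B)\le\lambda+\lambda s/L$. There are finitely many possible graphs $B$, so a large enough $|U|$ forces $\lambda_1(B)\le\lambda$.

The degree bound follows because a star with $d$ leaves has spectral radius $\sqrt d$. ∎

**Lemma 2.** *For every integer $r\ge1$ there are $\delta\in(0,1]$ and $s$ such that the following holds for each component $H$, of order $h$, of a graph satisfying the conclusion of Lemma 1.*

- *If $h\le r$, then $M_H$ has no eigenvalue below $\delta$, unless $\lambda_1(H)=\lambda$, in which case it has one.*
- *If $h>r$, then $M_H$ has at most $3h/r$ eigenvalues below $\delta$.*

*For rational $\lambda$ one can take $\delta=e^{-Cr}$.*

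*Proof.* Take $s\ge r$. If $h\le r$, the spectrum of $M_H$ lies in $[0,2]$, and the first claim follows from the Perron–Frobenius theorem and finiteness. If $\lambda=a/b$ with positive integers $a,b$, the nonzero eigenvalues of the integer matrix $aM_H$ have product at least $1$. The nonzero eigenvalues of $M_H$ are then at least $(2a)^{-r}$.

Now let $h>r$, so that $\lambda\ge1$. An $r$-net is a set of vertices such that every vertex is within distance $r$ of the set. We use two facts from [5, Lemmas 4.2 and 4.3]. A connected graph of order $h$ has an $r$-net of size at most $\lceil h/(r+1)\rceil$. Deleting an $r$-net from a graph decreases $\lambda_1^{2r}$ by at least $1$, provided some vertex remains.

Delete a net of size at most $2h/r$ from $H$, and call the result $H'$. Let $B$ be a ball of radius $\ell$ in $H'$, and let $B^+$ be its $r$-neighborhood in $H$. Then $B^+\setminus B$ is an $r$-net of $B^+$. Since degrees are bounded, for large $s$ we get $\lambda_1(B)^{2r}\le\lambda^{2r}-1$. Hence
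$$\lambda_1(B)\le\lambda(1-2\delta_0),\qquad\delta_0=\lambda^{-2r}/(4r).$$
Counting closed walks gives $\operatorname{tr}A_{H'}^{2\ell}\le h\,(\lambda(1-2\delta_0))^{2\ell}$. For $\ell$ large in terms of $r$, at most $h/r$ eigenvalues of $H'$ can therefore exceed $\lambda(1-\delta_0)$. Interlacing proves the second claim for every $\delta\le\delta_0$. ∎

### B. The upper bounds

We may assume $N\ge n$, and we let $n\to\infty$. Every symmetric matrix $T$ satisfies
$$(\operatorname{tr}T)^2\le\operatorname{rank}(T)\,\|T\|_F^2.\tag{5}$$

*Theorem 1(a).* Let $\bar d$ be the average degree. Applying (5) to $M+E$ gives
$$(1-o(1))N^2\le(n+1)\Big(N\big(1+\bar d/\lambda^2+o(1)\big)+N^2t^2/n\Big).$$
A graph with $\bar d\ge2$ has, for each $\ell$, a ball of radius $\ell$ with spectral radius at least $2\cos(\frac{\pi}{\ell+2})\sqrt{\bar d-1}$ [8, Lemma 19 of the arXiv version]. With Lemma 1, this gives $\bar d\le D+o(1)$, and the upper bound follows.

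For $\lambda=1$ and $\lambda=2$ we have $D=1$ and $D=2$. This proves the upper bounds in (3).

*Theorem 1(b)–(d).* Let $t\le1/2$, so that $N\le3n$ by (a). Let $d$ be the number of eigenvalues of $M$ that are at least $\delta$. The span of their eigenvectors meets $\ker(M+E)$ in dimension at least $d-n-1$. On this intersection $\|Ex\|\ge\delta\|x\|$. Therefore
$$d\le n+1+\|E\|_F^2/\delta^2\le n+1+9t^2n/\delta^2 .$$

If $k<\infty$, Lemma 2 with $r=3k$ gives $d\ge(1-1/k)N$. This proves the upper bound in (c). If $k=\infty$, it gives $d\ge(1-3/r)N$ for every $r$. In both cases $\overline R_\alpha(t)\to R_\alpha(0)$ as $t\to0$, which proves the "if" part of (b).

In (d), $\lambda$ is rational but not an integer, so $k=\infty$. Choosing $r=\lfloor\log(1/t)/(2C)\rfloor$ makes $\delta^2\ge t$. Then $\overline R_\alpha(t)\le(1+9t)/(1-3/r)$, as required.

*Formula (2).* Here $\lambda=k-1$, and $K_k$ is the only graph on at most $k$ vertices with spectral radius $\lambda$. Suppose that $q$ components equal $K_k$ and that the others contain $y$ vertices in total. Lemma 2 with $r=3(k+1)$ gives
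$$d\ge(k-1)q+\frac{k}{k+1}\,y=\frac{k-1}{k}N+\frac{y}{k(k+1)}.\tag{6}$$

Form an $N\times d$ matrix $B$, component by component, whose columns are $\xi/\sqrt m$ for orthonormal eigenvectors $\xi$ of $M$ with eigenvalues $m\ge\delta$. Then $B^TMB=I$ and $\|B\|^2\le1/\delta$. Put $F=B^TEB$, so that $\operatorname{rank}(I+F)\le n+1$.

For $z\in[-1,1]^k$ we have $\|\Pi z\|^2\le\beta k$. Indeed, this convex function is largest at a sign vector, where it equals $k-(\sum z_i)^2/k$. Since $M_{K_k}=\frac k{k-1}\Pi$, the block of $F$ between two cliques $a,b$, possibly equal, satisfies
$$\|F_{ab}\|_F^2=\Big(\frac{k-1}k\Big)^2\|\Pi E_{ab}\Pi\|_F^2\le\beta(k-1)^2\frac{t^2}n .$$
At most $2yN$ entries of $E$ lie outside these blocks. Hence
$$\|F\|_F^2\le\beta t^2d^2/n+O(t^2y).$$

The cliques contribute $O(\sqrt n)$ to $|\operatorname{tr}F|$. By the Cauchy–Schwarz inequality, the other vertices contribute at most $\sqrt y\cdot yt/(\delta\sqrt n)=O(ty)$. Apply (5) to $I+F$ and divide by $d$, which lies in $[n/2,3n]$. We obtain
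$$(1-\beta t^2)\,d\le n+O(\sqrt n)+O(ty).$$
For $t\le t_0(k)$, the last term is absorbed by the last term of (6). This proves the upper bound in (2).

### C. Spreading a perturbation evenly

To match these bounds, almost every entry of $E$ must use the whole tolerance. The next lemma produces such perturbations. Its use of Hadamard matrices at the points of a design comes from Steiner ETFs [14].

For an $h\times h$ circulant $Z$, let $\hat Z(j)$, $j\in\mathbb Z_h$, be its eigenvalues in the Fourier basis. Let $g$ be the cyclic shift matrix.

**Lemma 3.** *Let $M_0\succeq0$ be a real symmetric $h\times h$ circulant with trace $h$ and rational eigenvalues $m_j$. Let $R>\max m_j$ be rational. Let $\mathcal Z$ be a finite list of real circulants of equal Frobenius norm, invariant under transposition and under multiplication by $g$. Suppose that, for some $s>0$,*
$$s^2\operatorname*{avg}_{Z\in\mathcal Z}|\hat Z(j)|^2=m_j(R-m_j)\qquad(j\in\mathbb Z_h).\tag{7}$$
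*Assume that either (i) $\mathcal Z=-\mathcal Z$, or (ii) $h$ is odd and $m_0=0$. Then, as $q\to\infty$, there are real symmetric matrices $X$, consisting of $q\times q$ blocks of order $h$, such that*
$$I_q\otimes M_0+X\succeq0,\qquad\operatorname{rank}(I_q\otimes M_0+X)\le(1+o(1))\,qh/R .$$
*Every block of $X$ has the form $\frac{s}{\sqrt q}(\theta Z+o(1))$ with $Z\in\mathcal Z$ and $\theta\in[0,1]$, uniformly over the blocks.*

*Proof.* A *network* is a symmetric block matrix $X$ with circulant blocks, zero diagonal blocks and $I\otimes M_0+X\succeq0$. Its block indices are its *nodes*. For a network with $v$ nodes we track the rank per node, $\operatorname{rank}(I\otimes M_0+X)/v$, and the energy per node, $\|X\|_F^2/v$.

Taking disjoint copies preserves both quantities. So does conjugation by an orthogonal matrix that commutes with $I\otimes M_0$. Adding a proportion $o(1)$ of isolated nodes changes them by $o(1)$.

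A network has *type* $(x_1,\dots,x_K)$ if it is supported on a set of oriented edges that splits into $K$ classes of equal size, where every edge $(a,b)$ in class $i$ has $X_{ab}=\pm cx_i$, with one common $c>0$. A type may be changed freely by a signed permutation.

*Step 1: a starting network.* Choose $v$ so that all the numbers $vm_j/R$ are integers. For $m_j>0$, let $I+Y_j$ be the Gram matrix of a real unit-norm tight frame of $v$ vectors in dimension $vm_j/R$. Such frames exist in every dimension from $1$ to $v$ [15]. Take $Y_{-j}=Y_j$, and put
$$X=\sum_{j:\,m_j>0}m_j\,Y_j\otimes P_j,$$
where the $P_j$ are the Fourier projections. This real network has rank per node $h/R$, and
$$\frac1v\sum_{a,b}|\hat X_{ab}(j)|^2=m_j(R-m_j).\tag{8}$$
By (7), its energy per node is $s^2\|Z\|_F^2$.

Take the direct sum of its conjugates by all matrices $\operatorname{diag}(g^{i_1},\dots,g^{i_v})$, and then take $8|\mathcal Z|$ copies. List the blocks above the diagonal in all summands as $x_1,\dots,x_K$. The network has this type. Let $y_1,\dots,y_K$ be the list $\mathcal Z$ repeated.

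Both lists are invariant under $g$. Hence $\sum_i\hat x_i(j)\overline{\hat x_i(j')}=0$ for $j\ne j'$, and likewise for $y$. By (7) and (8), the two $K\times h$ matrices of first rows have proportional column Gram matrices. Thus there are $O\in O(K)$ and $c>0$ with
$$\sum_lO_{il}\,x_l=c\,y_i\qquad(1\le i\le K).\tag{9}$$

*Step 2: one mixing round.* Let $H_2=\begin{pmatrix}1&1\\1&-1\end{pmatrix}$ and $L=I_{K/2}\otimes H_2/\sqrt2$. We turn a network of type $x$ into one of type $Lx$.

Suppose the network has $v$ nodes and edges $(a_i,b_i)$, $0\le i<e$. Choose an involution $\pi$ of the edges that matches class $2l-1$ with class $2l$ for every $l$. Let $p\equiv2e+1\pmod{4e}$ be a large prime. Let $C_0,\dots,C_{2e-1}$ be the cyclotomic classes of index $2e$ in $\mathbb F_p$, that is, the cosets of the $2e$-th powers. By the choice of $p$, we have $-C_i=C_{i+e}$.

Wilson [16, Theorem 3] proved that, for $p$ large in terms of $e$ and $v$, there are $v$ elements of $\mathbb F_p$ whose $\binom v2$ differences lie in arbitrarily prescribed classes. So there are injections $f_1,f_2$ of the nodes into $\mathbb F_p$ with
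$$f_1(b_i)-f_1(a_i)\in C_i,\qquad f_2(b_{\pi i})-f_2(a_{\pi i})\in C_i\qquad(0\le i<e).$$

For each $(\iota,u,w)\in\{1,2\}\times C_0\times\mathbb F_p$, take a copy of the network and place its node $a$ at the point $uf_\iota(a)+w$. Every point receives $r_0=2v|C_0|$ nodes, and no edge lies within a point. Two points whose difference lies in $C_i$, $i<e$, are joined by exactly two edges. These are copies of the edges $i$ and $\pi i$. They are disjoint and have the same direction.

By Paley's construction and the prime number theorem in progressions, there is a Hadamard matrix $H$ of order $r\ge r_0$ with $r=(1+o(1))r_0$. Pad every point to $r$ nodes, and conjugate at every point by $r^{-1/2}H\otimes I_h$.

If two points were joined by edges carrying $x$ and $x'$, all $r^2$ blocks between them now have the form $(\pm x\pm x')/r$. The two signs agree for exactly half of these blocks, since distinct rows of $H$ are orthogonal. The new network therefore has type $Lx$, and any two nodes at different points form an edge.

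*Step 3: approximating (9).* Let $\mathcal G$ be the closure of the group generated by $L$ and the signed permutations. We claim that $\mathcal G=O(K)$. This is in the spirit of the universality of Hadamard and Toffoli gates [17], but has a direct proof.

A product of three permutation conjugates of $L$ equals $U=I_{K/8}\otimes(H_2/\sqrt2)^{\otimes3}$. With $S=\operatorname{diag}(-1,1,\dots,1)$, we have $\operatorname{tr}U-\operatorname{tr}US=2^{-1/2}$. This is not an algebraic integer, so $\mathcal G$ is infinite and has a nonzero Lie algebra.

That Lie algebra is invariant under signed permutations. The matrices $e_ie_j^T-e_je_i^T$, $i<j$, carry distinct characters of the diagonal sign group, so the Lie algebra contains one of them. By permutations it contains them all. Since $\det S=-1$, the claim follows.

Fix a small $\eta>0$. Since $L^2=I$, a finite positive number of rounds produces a type $(y_i')$ with $\|y_i'-y_i\|_F\le\eta$ for all $i$. The number of rounds does not depend on the primes. We can therefore choose the primes so that the total proportion of padding is at most $\eta$. In case (i), we proceed directly to Step 5.

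*Step 4: removing the signs in case (ii).* Now $M_0$ and all blocks lie in the commutative algebra $V$ of circulants with zero row sums. Its identity is $\Pi$.

For a prime power $Q\equiv1\pmod h$ and a generator $\zeta$ of $\mathbb F_Q^*$, put $\chi(\zeta^i)=g^i\Pi$. Interpret all powers of $\chi(0)$ as $0$. Define $(Q+1)\times Q$ matrices over $V$ by
$$W_\pm(x,y)=Q^{-1/2}\chi(x-y)^{\pm1},\qquad W_\pm(\infty,y)=Q^{-1/2}\,\Pi\qquad(x,y\in\mathbb F_Q).$$
At each frequency $j\ne0$, the map $\chi$ is a nontrivial character $\chi_j$ of odd order. The identity $\sum_x\overline{\chi_j(x-y)}\chi_j(x-y')=-1$ for $y\ne y'$ shows that $W_\pm^TW_\pm$ is the identity matrix over $V$.

Let $\ell\equiv-1\pmod h$ be prime. By the theorems of Stickelberger and Davenport–Hasse [18, Theorems 5.16 and 5.14], every nontrivial character of order dividing $h$ has Gauss sum $\sqrt Q$ when $Q=\ell^2$, and $-\sqrt Q$ when $Q=\ell^4$. Since $\chi_j^2$ is nontrivial, the Jacobi sum of $\chi_j$ with itself has the same value. Thus
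$$(W_-^TW_+)(y,y')=\pm Q^{-1/2}\chi(y-y')^2+Q^{-1}\Pi,\tag{10}$$
with sign $+$ for $Q=\ell^2$ and sign $-$ for $Q=\ell^4$. Choose large $Q_+=\ell_+^2$ and $Q_-=\ell_-^4$ of these forms, with $Q_+/Q_-\to1$.

Take the network from Step 3, with $v$ nodes. For each pair $f=(a,b)$ of nodes, let $Q_f$ be $Q_+$ or $Q_-$ according to the sign in $X_{ab}=\pm cy_i'$. For pairs that are not edges, choose the orientation and the sign arbitrarily. Using the field of order $Q_f$, set $B_{a,f}=W_-$ and $B_{b,f}=W_+$. For every other node $w$, let $B_{w,f}$ be the identity of order $Q_f+1$. Put $B_w=\bigotimes_fB_{w,f}$, where the Kronecker product is taken over $V$.

Compress $\prod_f(Q_f+1)$ copies of the network by $\bigoplus_wB_w$. This preserves positivity and the diagonal blocks $M_0$, and it increases neither rank nor energy. Only a proportion $o(1)$ of the nodes is lost.

The block $X_{ab}$ is replaced by $X_{ab}B_a^TB_b$. In the Kronecker product $B_a^TB_b$, one factor is (10), exactly $2v-4$ factors are $W_\pm$ or their transposes, and the others are identities. The sign in (10) cancels the sign of the edge. So for large $Q_\pm$, every new edge carries $c'(\theta Z+O(\eta))$, with one common $c'>0$, with $Z\in\mathcal Z$ and with $\theta\in\{0,1\}$. The value $\theta=0$ comes only from the diagonal of (10), and occurs on a proportion at most $\eta$ of the edges.

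Finally, repeat the placement of Step 2 using $f_1$ alone. Any two points are then joined by one edge, and all edges are used equally often. Pad each point to $Q+1$ nodes, where $Q\equiv1\pmod h$ is the least prime that is large enough, and compress by $W_+$. An edge carrying $x$ becomes $Q^2$ blocks of the form $g^ix/Q$ or $0$, of which at most $2Q$ are of the second kind. No signs are introduced.

*Step 5: the common scale.* In both cases we have a network on $q$ nodes with rank per node at most $h/R+O(\eta)$. Its blocks are $c(\theta Z+O(\eta))$ with $\theta\in\{0,1\}$, and $\theta=1$ for all but a proportion $O(\eta)$ of them. Comparing energies gives
$$(1-O(\eta))\,c^2q\,\|Z\|_F^2\le(1+O(\eta))\,s^2\|Z\|_F^2 .$$
Hence $c\le(1+O(\eta))s/\sqrt q$.

The prime in the last placement can be any large prime in a fixed progression. The resulting values of $q$ thus have consecutive ratios tending to $1$, and padding gives all large $q$. Letting $\eta\to0$ slowly completes the proof. ∎

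### D. The lower bounds

The explicit formulas below are continuous and increasing in $t$, so it suffices to attain a dense set of their values. The case $t=0$ is (1).

*Theorem 1(a)–(c).* Apply Lemma 3 with $h=1$, $M_0=1$ and $\mathcal Z=\{\pm1\}$. For rational $R>1$ it gives $q\times q$ matrices $Y$ with
$$I+Y\succeq0,\quad\operatorname{rank}(I+Y)\le(1+o(1))\frac qR,\quad\|Y\|_{\max}^2\le(1+o(1))\frac{R-1}q.\tag{11}$$
With the empty graph, this attains $R=1/(1-t^2)$. By monotonicity in $t$, we also get $R_\alpha(t)=\infty$ for $t\ge1$.

If $k<\infty$, let $H$ have $k$ vertices and spectral radius $\lambda$. Then $M_H\succeq0$ has rank $k-1$ and entries in $[-1,1]$. On $q$ copies of $H$, take $M+E=(I+Y)\otimes M_H$. This attains redundancy $kR/(k-1)$ with $t^2=(k-1)(1-1/R)$, which is the lower bound in (c).

In all cases, $\underline R_\alpha(t)>R_\alpha(0)$ for $t>0$. This proves the "only if" part of (b).

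*Theorem 1(d).* Here $\lambda\ge5/2$. We use Shearer's caterpillars [19], with an estimate of the rate of convergence. Let $H$ be a path on $\ell$ vertices with $r_j$ leaves attached to its $j$th vertex. After eliminating the leaves, the pivots of $xI-A_H$ are
$$a_1(x)=x-\frac{r_1}x,\qquad a_j(x)=x-\frac{r_j}x-\frac1{a_{j-1}(x)}.$$
Choose each $r_j\ge0$ in turn to be maximal subject to $a_j(\lambda)>1/2$. This is possible since $\lambda\ge5/2$. It gives $r_j\le\lambda^2$ and $a_j(\lambda)\le1/2+1/\lambda\le0.9$.

All pivots are positive, so $\lambda_1(H)<\lambda$. On $(\lambda_1(H),\lambda]$ the pivots remain positive, and they satisfy $a_1'\ge1$ and $a_j'\ge a_{j-1}'/a_{j-1}^2$. They are therefore increasing and at most $0.9$, so $a_\ell'\ge0.81^{1-\ell}$. It follows that $\lambda-\lambda_1(H)\le0.9\cdot0.81^{\ell-1}$.

Thus $H$ has order $h\le(1+\lambda^2)\ell$, and $M_H\succ0$ has a unit eigenvector $\xi$ with eigenvalue $m\le0.81^\ell$. On $q$ copies of $H$, take $E=mY\otimes\xi\xi^T$, with $Y$ from (11) for $R=2$. This attains redundancy $h/(h-\frac12)$ with parameter $m\sqrt h$. Some $\ell=O(\log(1/t))$ makes $m\sqrt h<t$, which proves (d).

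*Formula (2).* Take $h=k$ and $M_0=M_{K_k}=m\Pi$, where $m=k/(k-1)$. Put $\sigma=0$ for even $k$ and $\sigma=1$ for odd $k$. Let $\mathcal Z$ consist of the matrices $Z_0-\sigma J/k$, where $Z_0$ runs over all $\pm1$ circulants with row sum $\sigma$.

Each has squared Frobenius norm $k^2-\sigma^2=\beta k^2$. Their first rows form a permutation-invariant set, so the average of $|\hat Z(j)|^2$ is $\beta k^2/(k-1)$ for every $j\ne0$. Thus (7) holds with $s^2=(R-m)/(\beta k)$.

Lemma 3 applies, through (i) for even $k$ and through (ii) for odd $k$. On $q$ cliques, put
$$E=X+\frac{s\sigma}{k\sqrt q}\,J .$$
The added term is positive semidefinite and has rank at most one. Every block of $E$ equals $\frac s{\sqrt q}(\theta Z_0+(1-\theta)\sigma J/k+o(1))$, so $\|E\|_{\max}\le(1+o(1))s/\sqrt q$. Since $N=kq$, we attain $(R,t)$ with $t^2R=ks^2$. This says that $R=m/(1-\beta t^2)$, which proves (2) and the first formula in (3).

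*The second formula in (3).* Let $M_0=I-A/2$ for the four-cycle. Its eigenvalues are $(0,1,2,1)$. Let $R>2$ be rational.

The circulants whose first rows are shifts of $(1,1,-1,-1)$ have $|\hat Z|^2=(0,8,0,8)$. Those from $(1,-1,1,-1)$ have $|\hat Z|^2=(0,0,16,0)$. Mix the two kinds in the proportion $(R-1):(R-2)$. Then (7) and (i) hold with $s^2=(2R-3)/8$.

Taking $E=X$ attains $t^2R=4s^2$, that is, $R=\frac{3/2}{1-t^2}$. The condition $R>2$ is equivalent to $t>1/2$. This completes the proof of Theorems 1 and 2. ∎

## IV. The Proof of Theorem 3

All constants in this section are absolute. Ramanujan graphs have many eigenvalues close to the second largest, a fact also used in [12]. We use the tolerance to turn a fixed proportion of them into exact linear dependencies.

Fix a small $\delta>0$, and let $\lambda$ be large in terms of $\delta$. Let $p\equiv1\pmod4$ be the largest such prime with $2\sqrt p\le\lambda$. Then $2\sqrt p/\lambda\to1$ as $\lambda\to\infty$.

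For large primes $\ell\equiv1\pmod{4p}$, Lubotzky, Phillips and Sarnak [20] construct $(p+1)$-regular Cayley graphs of order $m=\ell(\ell^2-1)/2$. Their girth tends to infinity, and all their eigenvalues except the simple eigenvalue $p+1$ have modulus at most $2\sqrt p$. The orders have consecutive ratios tending to $1$. For such a graph,
$$M'=I-\frac A\lambda+\frac{p+1}{\lambda m}J\succeq0 .$$

Let $d=\gamma m$ be the number of eigenvalues of $M'$ in $[0,\delta]$. By McKay's theorem [21], the spectral distribution of $A$ converges to the Kesten–McKay law. After division by $2\sqrt p$, that law tends to the semicircle law on $[-1,1]$ as $p\to\infty$. So, as $m\to\infty$, the ratio $\gamma$ tends to a limit of order $\delta^{3/2}$.

Let $\Xi$ be the $m\times d$ matrix with columns $\sqrt{m_i}\,\xi_i$, where the $m_i$ are these eigenvalues and the $\xi_i$ are orthonormal eigenvectors. By vertex-transitivity, every row $w_u$ of $\Xi$ satisfies $\|w_u\|^2\le\delta\gamma$. Put
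$$\tau^2=\frac{32\,\delta^2\gamma\log(64/\gamma^2)}{m},$$
$$\mathcal K=\{U\in\mathbb R^{d\times d}:\ \|U\|\le1,\ |w_u^TUw_v|\le\tau\text{ for all }u,v\}.$$

We claim that some $U\in\mathcal K$ has at least $d/2$ singular values equal to $1$. The argument adapts the edge-walk of Lovett and Meka [22].

Start a standard Brownian motion at $0$. Whenever it reaches the relative boundary of the current face of $\mathcal K$, continue it inside the smallest face that contains the point reached. Stop at the first time $T$ at which this face has dimension below $d^2/8$. There are finitely many stages, and the process $U$ is a bounded continuous martingale. Since
$$\frac{d^2}8\,\mathbb ET\le\mathbb E\|U_T\|_F^2\le d,$$
we have $T\le16/d$ with probability at least $1/2$.

Each $w_u^TUw_v$ is a martingale whose quadratic variation grows at rate at most $\delta^2\gamma^2$. It reaches $\pm\tau$ by time $16/d$ with probability at most
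$$2\exp\Big(-\frac{\tau^2d}{32\,\delta^2\gamma^2}\Big)=\frac{\gamma^2}{32}.$$
By Markov's inequality, with probability at least $3/4$ no more than $d^2/8$ of the $m^2$ constraints become tight by that time. Choose an outcome for which both events hold.

Suppose that $U=U_T$ has exactly $b$ singular values equal to $1$. The matrices that annihilate the corresponding left and right singular vectors form a space of dimension $(d-b)^2$. Those on which the tight constraints also vanish are directions of the final face. Hence $(d-b)^2-d^2/8<d^2/8$, and $b>d/2$. This proves the claim.

On two disjoint copies of the graph, define $E$ by
$$M+E=I_2\otimes(M'-\Xi\Xi^T)+(I_2\otimes\Xi)\begin{pmatrix}I&U\\U^T&I\end{pmatrix}(I_2\otimes\Xi)^T .$$
This matrix is positive semidefinite and has rank at most $2m-d/2$. The diagonal blocks of $E$ have entries $(p+1)/(\lambda m)$, and the other two blocks have entries of modulus at most $\tau$.

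So a redundancy of at least $1+c\,\delta^{3/2}$ is attainable with a parameter whose square is $O(\delta^{7/2}\log(1/\delta))$. Choose $\delta=c_1(t^2/\log(1/t))^{2/7}$ with $c_1$ small. For $t\le t_1$ that parameter is below $t$, and Theorem 3 follows. ∎

## V. Numerical Examples

The table evaluates the proved bounds to three decimals; no simulation is involved. A single number is the value of $R_\alpha(t)$. An interval contains both $\underline R_\alpha(t)$ and $\overline R_\alpha(t)$.

| $\alpha$ | $t=0$ | $t=0.3$ | $t=0.6$ | $t=0.9$ |
|---|---|---|---|---|
| $1/3$ | 2 | 2.198 | 3.125 | 10.526 |
| $1/5$ | 1.5 | [1.630, 1.649] | 2.344 | 7.895 |
| $1/7$ | 1.333 | [1.465, 1.496] | [2.083, 2.127] | [7.017, 7.164] |

The gain is already visible in moderate dimension. Let $\psi_1,\dots,\psi_{402}\in\mathbb R^{201}$ be the Paley ETF, whose coherence is $1/\sqrt{401}$. The $804$ vectors $(\sqrt{1/3},\pm\sqrt{2/3}\,\psi_a)$ form a $(1/3,\varepsilon)$-QEF in $\mathbb R^{202}$ with $\varepsilon<1/30$. With $\varepsilon=0$ the maximum is $402$ [4]. Here a tolerance of $10\%$ of $\alpha$ doubles the number of vectors.

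## VI. Conclusion

For every fixed correlation $\alpha$, the tolerance of a QEF begins to raise the limiting redundancy at the scale $n^{-1/2}$, and it makes the redundancy unbounded at $\varepsilon=(1-\alpha)/\sqrt n$. Between these thresholds we found the exact limit for every odd integer $1/\alpha$ and small $t$, for $\alpha=1/3$ and all $t<1$, and for $\alpha=1/5$ and $1/2<t<1$.

We have not determined $R_\alpha(t)$ for all pairs $(\alpha,t)$, nor shown that this limit always exists. We also leave open whether the exponent $3/7$ in Theorem 3 is optimal.
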